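\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\T}{\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Neural Networks Perform Sufficient Dimension Reduction\\ at a Nearly Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Yu proved that the first layer of a rank-regularized least squares network consistently estimates the central mean subspace when its dimension $d$ is known. Their theorem gives no rate. We study a rank-regularized ReLU network whose rank and number of weights are chosen by a penalty. Under their assumptions, it is consistent without knowledge of $d$. If the covariate density is analytic and the noise is regular, its first layer converges at the rate $n^{-1/2}$, up to logarithms, for every Lipschitz link and every $d$. This rate is optimal, although the regression function itself can only be learned at the rate $n^{-1/(2+d)}$. For H\"older links of order $\alpha$, the rate is never slower than $n^{-1/(4-2\alpha)}$, again up to logarithms. No debiasing, sample splitting or density estimation is used. The proof shows that a deep network with the correct first layer can imitate, at little cost, any network with a wrong one.
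\end{abstract}

\section{Introduction}

A feedforward neural network sees its input only through its first linear map. That map is therefore the natural place to look for the features the network has learned, and it is of interest to know how accurately they are learned. Sufficient dimension reduction (SDR) makes the question precise. For covariates $x\in\real^p$ and a response $y\in\real$, consider
\begin{equation}
y=f_0(B_0^{\T}x)+\epsilon,\qquad \E(\epsilon| x)=0,
\label{Eq: model}
\end{equation}
where $B_0\in\real^{p\times d}$ has orthonormal columns and the link $f_0$ is unknown. When no direction of $B_0$ can be discarded, its column space is the central mean subspace \citep{cook2002}.

\citet{xu2025} fitted networks of the form $g(B^{\T}x)$, with $B\in\real^{p\times d}$, by least squares. Their main theorem says that the fitted $B$ converges in probability to $B_0$, up to rotation. It assumes that $d$ is known, that $f_0$ is H\"older of order $\alpha\le1$, and that a sharpness condition holds. A related estimator was proposed by \citet{kapla2022}. \citet{tang2024} and \citet{yang2024} proved risk bounds for networks with a narrow layer, and the latter also selected its width. More recently, \citet{kim2026} proved consistency of the feature subspaces of deep networks. The usual route from such results to a rate for the subspace passes through the prediction error. That route cannot go beyond $n^{-\alpha/(2\alpha+d)}$, the minimax rate for the link \citep{stone1982}.

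Estimators built specifically for the subspace do better. For smooth links, the rate $n^{-1/2}$ is classical when $d=1$ \citep{hardle1989, ichimura1993}. It is attained for $d\le3$ by \citet{hristache2001} and, up to logarithms, for $d\le4$ by \citet{dalalyan2008}. Larger $d$ can be reached by modeling the covariates explicitly, through $\E(x|B^{\T}x)$ \citep{ma2012} or through density ratios \citep{yuan2023}. A least squares network contains no such step, so one might expect its first layer to suffer from the curse of dimensionality along with the link.

We show that it does not, provided that the covariate distribution is regular. We use a sparse, finite-precision version of the estimator of \citet{xu2025}, whose size and rank are selected from the data. Theorem \ref{Thm: population} shows that the sharpness condition is automatic for densities bounded below on a convex set. Theorem \ref{Thm: consistency} gives consistency under the assumptions of Xu and Yu, without knowledge of $d$. Our main result is Theorem \ref{Thm: rate}. For an analytic covariate density, regular noise and any Lipschitz link, it gives
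$$
\|\pi_{\hat B}-\pi_{B_0}\|_F\le n^{-1/2}(\log n)^C
$$
with probability tending to one, whatever the value of $d$. To our knowledge, no earlier result shows that the first layer of a least squares network converges faster than the minimax rate for the link.

The proof is a simulation argument. A deep network that receives $B_0^{\T}x$ can use the far binary digits of its input as random bits, draw an artificial copy of $x$ from them, and run any competing network on the copy. With a few more weights it can select the most favorable of many copies. Hence a wrong first layer gains almost nothing, either in approximating the link or in fitting the noise. Several ingredients are borrowed. Comparing the data with conditionally resampled copies is the idea of the randomization test of \citet{candes2018}. Digit extraction by networks goes back to \citet{bartlett1998}. Our copies are generated by shears of a torus, as in the expanders of \citet{margulis1973} and \citet{gabber1981}. The test functions come from average derivative estimation \citep{hardle1989, hristache2001}, and the size penalty is the complexity regularization of \citet{barron1994}.

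Throughout, $\Pi_A$ is the column space of a matrix $A$ and $\pi_A$ is the orthogonal projection onto it. We write $\|\cdot\|_2$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable. We put $m(x)=f_0(B_0^{\T}x)$ and $\Delta(B)=\|(I-\pi_B)B_0\|_F$. Integer parts $\lfloor\cdot\rfloor$ and fractional parts $\{\cdot\}$ act coordinatewise, and $\E_n$ denotes a sample average. The constants $c,C>0$ may change between occurrences and may depend on the distribution of $(x,y)$, but not on $n$. ``With high probability'' means with probability tending to one.

\section{Theoretical Justifications}

\subsection{Population-Level Identification}

We suppose that $\|x\|_2\le1$ and $1\le d<p$. We also suppose that $B_0$ is minimal: $m(x)$ is not almost surely a function of the projection of $x$ onto a proper subspace of $\Pi_{B_0}$. The following three conditions are those of \citet{xu2025}.

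\begin{assumption}[Smoothness]
$f_0$ is bounded and H\"older continuous of order $\alpha\in(0,1]$ on $\real^d$.
\label{Asm: smooth}
\end{assumption}

\begin{assumption}[Sharpness]
For every $t>0$, the quantity $\E\{\var[m(x)|B^{\T}x]\}$ is bounded away from zero over all $B\in\real^{p\times d}$ of rank $d$ with $\|\pi_B-\pi_{B_0}\|_F>t$.
\label{Asm: sharp}
\end{assumption}

\begin{assumption}[Tails]
$\E\exp(\tau|y|)<\infty$ for some $\tau>0$.
\label{Asm: tail}
\end{assumption}

\begin{theorem}
Suppose that Assumption \ref{Asm: smooth} holds, and that $x$ has a density $\rho$ which is bounded away from zero on a convex body $\Omega$ and vanishes elsewhere. Then every $B$ of rank at most $d$ satisfies
$$
\E\{\var[m(x)|B^{\T}x]\}\ge c\|\pi_B-\pi_{B_0}\|_F^2 .
$$
In particular, Assumption \ref{Asm: sharp} holds.
\label{Thm: population}
\end{theorem}

Theorem \ref{Thm: population} turns a prediction bound into a subspace bound without requiring a derivative of $f_0$.

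\subsection{Sample Estimation Consistency}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)$. Put $b=\lceil(\log n)^2\rceil$, and let $T$ denote truncation to $[-b,b]$.

A \emph{network} $g$ is a finite sequence of units. Each unit takes a nonempty weighted sum of inputs, earlier units and the constant $1$, and applies either $\sigma(t)=\max(t,0)$ or the identity. The output is the last unit, and the empty network outputs zero. Thus depth and width are unrestricted, and skip connections are allowed. The weights belong to a prescribed set of at most $2^b$ numbers that contains $\pm\frac12,\pm1,\pm2$. We write $|g|$ for the number of weights.

The first layer is a finite-precision matrix in
$$
\Psi_{q}=\big\{B\in(4^{-b}\Z)^{p\times q}:\ \|B^{\T}B-I_q\|_2\le 1/n\big\},\qquad q=1,\ldots,p .
$$
For $q\ge2$, the rest of the network receives $u_B=B^{\T}x$. For $q=1$, it receives $u_B=(B^{\T}x,\xi)$, where $\xi$ is an independent uniform number on $[0,1)$, drawn once for each observation. This dummy input is included because Lemma \ref{Lem: mixing} needs two coordinates.

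Given $\lambda>0$, define
$$
V(B)=\min_g\Big\{\E_n[y-Tg(u_B)]^2+\lambda|g|\Big\}.
$$
Let $\hat g_B$ be the first minimizer in a fixed enumeration of the networks, and put $\hat f_B=T\hat g_B(u_B)$. The estimator $(\hat d,\hat B)$ minimizes
$$
V(B)+q/\log n\qquad\text{over } 1\le q\le p,\ B\in\Psi_q .
$$
We write $\hat g=\hat g_{\hat B}$ and $\hat f=\hat f_{\hat B}$.

\begin{theorem}
Suppose that Assumptions \ref{Asm: smooth}--\ref{Asm: tail} hold and that $b^4/n\le\lambda\le n^{-c}$ for some $c>0$. Then, with high probability, $\hat d=d$ and
\begin{equation}
\|\hat f-m\|^2+\lambda|\hat g|\le b^C\lambda^{2\alpha/(2\alpha+d)} .
\label{Eq: risk}
\end{equation}
Moreover, $\|\pi_{\hat B}-\pi_{B_0}\|_F\to0$ in probability.
\label{Thm: consistency}
\end{theorem}

The choice $\lambda=b^4/n$ involves neither $d$ nor $\alpha$. With this choice, Theorem \ref{Thm: consistency} reaches the conclusion of Theorem 2 of \citet{xu2025}, whose metric is equivalent to ours. In the setting of Theorem \ref{Thm: population}, it also gives the subspace rate $n^{-\alpha/(2\alpha+d)}$ up to logarithms. We now improve on that rate.

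\subsection{Convergence Rate of the First Layer}

\begin{assumption}[Covariates]
The support $\Omega$ of $x$ has nonempty interior and is defined by finitely many linear or convex quadratic inequalities. On $\Omega$, $x$ has a positive density $\rho$. This density extends to a neighborhood of $\Omega$ as a function that is either real analytic or H\"older smooth of order $s>0$.
\label{Asm: design}
\end{assumption}

\begin{assumption}[Noise]
The conditional law of $y$ given $x$ is $P_{B_0^{\T}x}$, where
$$
\int\big(\sqrt{dP_z}-\sqrt{dP_{z'}}\big)^2\le C\|z-z'\|_2^{2\alpha}
$$
for all $z,z'$ in the unit ball of $\real^d$.
\label{Asm: noise}
\end{assumption}

Assumption \ref{Asm: design} covers polytopes, ellipsoids and their intersections, including the domain used by Xu and Yu. The coordinates of $x$ may be dependent, and no linearity or constant variance condition is imposed. The estimator uses neither $\Omega$ nor $\rho$.

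Assumption \ref{Asm: noise} follows from Assumption \ref{Asm: smooth} when $\epsilon$ is independent of $x$ and has finite Fisher information, as Gaussian, Laplace and logistic noise do. For any other noise independent of $x$, it can be enforced by adding independent standard normal variables to the responses.

\begin{theorem}
Suppose that Assumptions \ref{Asm: smooth} and \ref{Asm: tail}--\ref{Asm: noise} hold. Let
$$
\beta=\max\Big\{1,\ 1-\alpha+\frac{d}{2\alpha+d}\Big\},\qquad \lambda=b^4n^{-1/\beta}.
$$
If $\rho$ is analytic, then with high probability $\hat d=d$ and
$$
\|\pi_{\hat B}-\pi_{B_0}\|_F\le(\log n)^C\,n^{-1/(2\beta)} .
$$
If $\rho$ is H\"older smooth of order $s$, the same holds with the exponent $1/(2\beta)$ multiplied by $s/(s+p)$.
\label{Thm: rate}
\end{theorem}

We have $\beta=1$ exactly when $d(1-\alpha)\le2\alpha^2$. This includes Lipschitz links in every dimension, and single-index links with $\alpha\ge1/2$. In these cases the penalty is the universal choice $b^4/n$, and the rate for analytic $\rho$ is $n^{-1/2}$ up to logarithms. For example, with a Lipschitz link and $d=8$, the prediction bound gives the exponent $1/10$, whereas Theorem \ref{Thm: rate} gives $1/2$.

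The exponent $1/2$ cannot be improved uniformly by any estimator. Indeed, take a Lipschitz link and Gaussian noise, and rotate $\Pi_{B_0}$ through an angle $n^{-1/2}$. The two sample distributions have bounded Kullback--Leibler divergence, so Le Cam's two-point bound applies.

For general $\alpha$, we have $\beta\le2-\alpha$ and $\beta<1+d/(2\alpha)$. Thus, for analytic $\rho$, the exponent is at least $1/(4-2\alpha)>1/4$ in every dimension. It is always strictly larger than the minimax exponent for the link.

\section{Proofs}

If $B$ has rank at most $d$, then
\begin{equation}
\|\pi_B-\pi_{B_0}\|_F^2\le2d-2\,\mathrm{tr}(\pi_B\pi_{B_0})=2\Delta(B)^2 .
\label{Eq: metric}
\end{equation}
Let $B_*$ be obtained by rounding the entries of $B_0$ to $4^{-b}\Z$. For large $n$ it belongs to $\Psi_d$.

\subsection{Proof of Theorem \ref{Thm: population}}

A \emph{bump} is a function $\varphi(x)=\max(h^2-\|x-a\|_2^2,0)^3$, with $h>0$, whose support lies in the interior of $\Omega$.

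\begin{lemma}
Under the hypotheses of Theorem \ref{Thm: population}, there are bumps $\varphi_1,\ldots,\varphi_d$ with the following properties. Put $\psi_j=\nabla\varphi_j/\rho$ and $G_j=\E[m(x)\psi_j(x)]$. Then $\psi_j$ is bounded and, for every $B$,
\begin{equation}
\E[(I-\pi_B)\psi_j(x)|B^{\T}x]=0,\qquad
\Delta(B)\le C\max_j\|(I-\pi_B)G_j\|_2 .
\label{Eq: test}
\end{equation}
\label{Lem: test}
\end{lemma}

\begin{proof}
If a bounded measurable function $f$ is constant along a direction $v$, integration along lines gives $\int f\,v^{\T}\nabla\varphi=0$ for every bump. This proves the first identity. It also shows that $\int m\nabla\varphi\in\Pi_{B_0}$.

Let $S$ be the span of these vectors over all bumps. The convolution of $m$ with a normalized bump of radius $h$ has its gradient in $S$ at every point of $\Omega$ farther than $h$ from the boundary. Take two interior points of $\Omega$ with the same projection onto $S$. For small $h$, the convolution is constant on the segment between them. Letting $h\to0$ shows that $m$ agrees at the two points. By minimality, $S=\Pi_{B_0}$. We can therefore choose $G_1,\ldots,G_d$ to be a basis of $\Pi_{B_0}$, which gives the inequality.
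\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: population}]
By \eqref{Eq: test},
$$
(I-\pi_B)G_j=\E\big[\big(m-\E(m|B^{\T}x)\big)(I-\pi_B)\psi_j\big].
$$
Apply the Cauchy--Schwarz inequality, the second part of \eqref{Eq: test}, and \eqref{Eq: metric}.
\end{proof}

\subsection{Proof of Theorem \ref{Thm: consistency}}

Sizes add when networks are composed or run in parallel. Multiplication by a constant with $K$ binary digits takes $O(K)$ weights, by Horner's rule. A network is specified by the two endpoints and the value of each weight. Hence there are at most $e^{Cb(k+1)}$ pairs $(B,g)$ with $|g|=k\le n$.

By Assumption \ref{Asm: tail}, $\max_i|Y_i|\le b$ with high probability. On this event, comparison with the empty network gives $|\hat g_B|\le b^2/\lambda\le n$ for every $B$.

\begin{lemma}
With high probability, all $f=Tg(u_B)$ with $B\in\bigcup_q\Psi_q$ and $|g|\le n$ satisfy
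$$
\big|\E_n(y-f)^2-\E_n(y-m)^2-\|f-m\|^2\big|\le\tfrac12\|f-m\|^2+\tfrac12\lambda(|g|+1).
$$
\label{Lem: deviation}
\end{lemma}

\begin{proof}
Let $Z=(Ty-f)^2-(Ty-m)^2$. Then $|Z|\le Cb^2$ and $\E Z^2\le Cb^2\|f-m\|^2$. Assumption \ref{Asm: tail} gives $|\E Z-\|f-m\|^2|\le1/n$ for large $n$. By Bernstein's inequality and a union bound, with high probability
$$
|\E_nZ-\E Z|\le\tfrac12\|f-m\|^2+Cb^3(|g|+1)/n
$$
for all pairs. Finally, $\lambda\ge b^4/n$, and $TY_i=Y_i$ for all $i$ with high probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: consistency}]
Let $N$ be a power of two of order $\lambda^{-1/(2\alpha+d)}$. Interpolate $f_0$ linearly on the standard triangulation of $[-2,2]^d$ with mesh $1/N$, rounding the nodal values to $b$ binary places. The nodal basis functions are translated and rescaled copies of
$$
\sigma\big(1-\max(0,z_1,\ldots,z_d)+\min(0,z_1,\ldots,z_d)\big).
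$$
The interpolant is therefore a network with at most $CbN^d\le n$ weights. Composed with $B_*^{\T}$, it approximates $m$ within $CN^{-\alpha}$. Lemma \ref{Lem: deviation} now gives
\begin{align*}
V(B_*)-\E_n(y-m)^2&\le b^C\lambda^{2\alpha/(2\alpha+d)}=o(1/\log n),\\
V(B)-\E_n(y-m)^2&\ge\tfrac12\|\hat f_B-m\|^2+\tfrac12\lambda(|\hat g_B|-1)\quad\text{for all }B.
\end{align*}
These bounds exclude $\hat d>d$. They also show that
$$
\E\{\var[m(x)|B^{\T}x]\}\big|_{B=\hat B}\le\|\hat f-m\|^2=o(1).
$$

Suppose that $\hat d<d$. Some unit vector $v\in\Pi_{B_0}$ is then orthogonal to $\Pi_{\hat B}$. Since $d<p$, we can enlarge $\Pi_{\hat B}$ to a $d$-dimensional subspace orthogonal to $v$. Its projection is at distance at least one from $\pi_{B_0}$, and the enlargement does not increase the expected conditional variance. This contradicts Assumption \ref{Asm: sharp} for large $n$.

Thus $\hat d=d$ and $V(\hat B)\le V(B_*)$, which yields \eqref{Eq: risk}. Consistency follows from Assumption \ref{Asm: sharp}.
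\end{proof}

\subsection{Proof of Theorem \ref{Thm: rate}}

By Theorem \ref{Thm: population}, the conclusions of Theorem \ref{Thm: consistency} are available. Put $\delta=\lambda$ in the analytic case and $\delta=\lambda^{s/(s+p)}$ otherwise. It suffices to prove that $\Delta(\hat B)\le b^C\sqrt\delta$ with high probability. In view of Lemma \ref{Lem: test}, we split $y$ into the residual $y-\hat f$ and the fit $\hat f$, and show that each is nearly uncorrelated with $(I-\pi_{\hat B})\psi_j$ in the sample. This is done in Lemmas \ref{Lem: residual} and \ref{Lem: fit}. Two preparations come first.

Let $r=\max(d,2)$, and identify the torus $\mathbb T^r$ with $[0,1)^r$. The next lemma produces many nearly uncorrelated copies of a uniform sample. Its bound does not depend on the sample size.

\begin{lemma}
For every integer $J\ge1$, there is a family $\Gamma$ of $J^r$ matrices in $\mathrm{SL}_r(\Z)$, with entries in $[0,10J^2]$, that has the following property. If $\zeta_1,\ldots,\zeta_n$ are independent and uniform on $\mathbb T^r$, and $\mathcal A\subset(\mathbb T^r)^n$ has measure $\mu>0$, then
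$$
\mathbb P\big((\gamma\zeta_1,\ldots,\gamma\zeta_n)\notin\mathcal A\text{ for all }\gamma\in\Gamma\big)\le\frac4{J\mu}.
$$
\label{Lem: mixing}
\end{lemma}

\begin{proof}
The mean-zero functions on $(\mathbb T^r)^n$ have an orthonormal basis of characters, indexed by nonzero $\omega=(\omega_1,\ldots,\omega_r)$ with $\omega_l\in\Z^n$. Composition with $\gamma\in\mathrm{SL}_r(\Z)$ permutes this basis by $\omega\mapsto\gamma^{\T}\omega$. Let $a_1,\ldots,a_r$ be independent and uniform on $\{1,\ldots,J\}$. Let $R$ and $R'$ be the averages of the permutation operators given by the shears
$$
\omega_1\mapsto\omega_1+3\sum_{l\ge2}a_l\omega_l
\qquad\text{and}\qquad
\omega_2\mapsto\omega_2+3a_1\omega_1 ,
$$
respectively. Then $R'R$ averages the compositions with a family $\Gamma$ of the stated form.

Let $E$ be the set of nonzero $\omega$ with $\|\omega_1\|_2\le\max_{l\ge2}\|\omega_l\|_2$, and let $P_E$ be the projection onto the corresponding characters. The first shear sends a given $\omega$ into $E$ with probability at most $1/J$. To see this, take an index $l$ attaining the maximum and fix the other coefficients. If $\omega_l=0$, the image is not in $E$. Otherwise, distinct values of $a_l$ give first components at least $3\|\omega_l\|_2$ apart, so at most one value works. By Jensen's inequality, $\|P_ER\|_2\le J^{-1/2}$.

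The inverse of the second shear sends $\omega$ outside $E$ only if $\|\omega_2-3a_1\omega_1\|_2<\|\omega_1\|_2$. This holds for at most one $a_1$. The same argument, applied to the adjoint, gives $\|R'(I-P_E)\|_2\le J^{-1/2}$. Hence $\|R'R\|_2\le2J^{-1/2}$ on mean-zero functions.

On the event in the lemma, $R'R(1_{\mathcal A}-\mu)=-\mu$. This function has second moment at most $4\mu/J$, and Chebyshev's inequality completes the proof.
\end{proof}

We next describe what small networks can compute. Put $\ell=b^2$.
\begin{itemize}
\item[(N1)] A Boolean circuit with $k$ gates is a network with $O(k)$ weights, since $\sigma(a+a'-1)$ and $1-a$ compute AND and NOT.
\item[(N2)] A network with $O(K\ell)$ weights computes the first $K$ binary digits of $t\in[0,1)$ and the remainder $\{2^Kt\}$ exactly, outside a set of Lebesgue measure $K2^{-\ell}$.
\end{itemize}
For (N2), the first digit equals $a=\sigma(2^\ell(t-\frac12)+1)-\sigma(2^\ell(t-\frac12))$ unless $\frac12-2^{-\ell}<t<\frac12$. One then repeats the step with $2t-a$.

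Call a quantity \emph{negligible} if it is $O(2^{-cb})$. Such a quantity is smaller than every negative power of $n$. Define
$$
\bar z=\lfloor2^bB_0^{\T}x\rfloor,\qquad \bar x=\lfloor4^bx\rfloor,
$$
and let $U$ be an independent uniform vector on $[0,1)^p$. Since $\rho$ is H\"older continuous on a convex body, and $B_0^{\T}x$ has a bounded density, the following facts hold.
\begin{itemize}
\item[(D1)] Translating $x$ by a fixed vector of length $O(4^{-b})$, or replacing it by $4^{-b}(\bar x+U)$, changes its law negligibly in total variation.
\item[(D2)] Outside an event of negligible probability, no perturbation of $B_0^{\T}x$ of size $O(4^{-b})$ changes $\bar z$.
\end{itemize}

\begin{lemma}
There are Boolean circuits with at most $b^C\delta/\lambda$ gates that perform the following tasks.
\begin{itemize}
\item[(i)] From $\bar x$, compute a number $\tilde\rho(\bar x)$ that always lies between two positive constants and is within $C\delta$ of $\rho(x)$ for $x\in\Omega$.
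\item[(ii)] From $\bar z$ and at most $b^C$ independent fair bits, compute $\bar x^\circ\in\Z^p$ such that, with $x^\circ=4^{-b}(\bar x^\circ+U)$, the laws of $(\bar z,x^\circ)$ and $(\bar z,x)$ are within $C\delta$ in total variation.
\end{itemize}
\label{Lem: sampler}
\end{lemma}

\begin{proof}
We use the fact that an algorithm running in time polynomial in $b$ is implemented by a circuit with $b^C$ gates. Constants that depend on the distribution may be built into the circuit.

(i) In the analytic case, cover $\Omega$ by a fixed finite family of small dyadic cubes, and use a Taylor polynomial of degree $O(\log n)$ on each. In the H\"older case, use Taylor polynomials of bounded degree on $O(\delta^{-p/s})=O(\delta/\lambda)$ dyadic cubes with side of order $\delta^{1/s}$. The circuit looks up the rounded coefficients, evaluates the polynomial and truncates the result.

(ii) Write the inequalities defining $\Omega$ as $\|A_jx\|_2^2+a_j^{\T}x+c_j\le0$, omitting any whose left side is identically zero. Round $A_j,a_j,c_j$ to $2b$ binary places, and let $\Omega'\subset[-1,1]^p$ be the resulting convex set. Its symmetric difference with $\Omega$ lies where one of finitely many nonzero polynomials is $O(4^{-b})$, so it has negligible volume.

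Let $x'$ have density proportional to $\tilde\rho(\lfloor4^b\cdot\rfloor)$ on $\Omega'$, and put $\bar z'=\lfloor2^bB_*^{\T}x'\rfloor$. By (i) and (D2), the laws of $(\bar z',x')$ and $(\bar z,x)$ are within $C\delta$. By (D1) and (D2), it therefore suffices to sample $\lfloor4^bx'\rfloor$ given $\bar z'$ with negligible average error.

Each value of $\bar z'$ defines a convex cell $D\subset\Omega'$, whose closure has a polynomial-time separation oracle. There are $O(2^{db})$ cells. Those of volume at most $v_0=2^{-(d+1)b}$ have negligible total probability, and the output on them may be arbitrary. We apply the shallow-cut ellipsoid method \citep[Section 4.6]{gls1988}. Given a separation oracle for a convex body in $[-1,1]^p$ and a rational $v_0>0$, it finds in polynomial time an enclosing ellipsoid that either has volume at most $v_0$, or lies in the body after shrinking about its center by the factor $(p+1)\sqrt p$. For each remaining cell, this yields a rational parallelepiped that contains $D$ and has volume at most $C\,\mathrm{vol}(D)$.

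Draw $b$ uniform points from the parallelepiped. Accept a point if it lies in $D$ and passes a coin toss with probability proportional to $\tilde\rho$. Each point is accepted with probability at least $c$, so the chance that all are rejected is negligible. The first accepted point has the required conditional law, and we output its rounding. Finally, use uniform numbers with $b^2$ binary digits in place of exact ones. The proposal density is at most $1/v_0$, so this changes a membership test, a rounding or a coin toss with probability at most $2^{Cb-b^2}$.
\end{proof}

The next lemma is the central step.

\begin{lemma}
With high probability, $\|\E_n[(y-\hat f)\psi_j]\|_2\le b^C\sqrt\delta$ for $j=1,\ldots,d$.
\label{Lem: residual}
\end{lemma}

\begin{proof}
Let $\psi$ be one coordinate of $\psi_j$, rescaled so that $|\psi|\le1$. The gradient of a bump is a Lipschitz piecewise polynomial. By Lemma \ref{Lem: sampler}(i), a circuit with $b^C\delta/\lambda$ gates therefore computes a number $w(\bar x)\in[-1,1]$ within $C\delta$ of $\psi(x)$ on $\Omega$. With high probability the residuals are bounded by $2b$, so it suffices to bound
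$$
\kappa=\E_n[(y-\hat f)w(\bar x)] .
$$
By Assumption \ref{Asm: noise}, drawing $y$ from $P_z$ at a fixed point $z$ of the cell indexed by $\bar z$ changes the law of the whole sample by $O(n2^{-\alpha b})$. We may thus assume in this proof that $y$ and $x$ are independent given $\bar z$. Write $\mathcal Z=(\bar z_i,Y_i)_{i\le n}$.

\emph{Step 1: an augmented criterion.} For $u_i\in\real^r$ and $w_i\in[-1,1]$, define
$$
F\big((u_i,w_i)_{i\le n}\big)=\min_{g,a}\Big\{\frac1n\sum_{i=1}^n[TY_i-Tg(u_i)-aw_i]^2+\lambda|g|\Big\},
$$
where $a$ ranges over $2^{-b}\Z\cap[-1,1]$. Changing one pair $(u_i,w_i)$ changes $F$ by at most $Cb^2/n$. For $B\in\Psi_d$, let $F_B$ be the value of $F$ at the observed pairs $(u_B,w(\bar x))$. Take $g=\hat g$, and take the admissible $a$ nearest to $\kappa$. With high probability, this gives
\begin{equation}
F_{\hat B}\le V(\hat B)-2a\kappa+a^2\le V(B_*)-\min(\kappa^2,1)+4^{-b}.
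\label{Eq: gain}
\end{equation}
The lemma will follow once we show that, with high probability,
\begin{equation}
V(B_*)\le F_B+b^C\delta\qquad\text{for all }B\in\Psi_d .
\label{Eq: simulate}
\end{equation}

\emph{Step 2: simulated inputs.} For $B\in\Psi_d$ and $\zeta\in[0,1)^r$, we define a pair $H_B(\bar z,\zeta)$. Read $K\le b^C$ digits from the first coordinate of $\zeta$. Use them to run the sampler of Lemma \ref{Lem: sampler}(ii), which gives $\bar x^\circ$, and to form a separate vector $\bar U\in[0,1)^p$ with $2\ell$ digits per coordinate. Let $\eta$ be $\zeta$ with its first coordinate replaced by the remainder after these $K$ digits. Set
$$
H_B(\bar z,\zeta)=\big(4^{-b}B^{\T}(\bar x^\circ+\bar U)+2^{-\ell}\eta,\ \ w(\bar x^\circ)\big).
$$
When $d=1$, this formula uses the first coordinate of $\eta$, and the second coordinate serves as the dummy input.

If $\zeta$ is uniform, the digits and $\eta$ are independent and uniform. For each $\bar z$, the law of $H_B(\bar z,\zeta)$ is then within $C4^b2^{-\ell}$ in total variation of the law of $(B^{\T}x^\circ,w(\bar x^\circ))$, with the dummy input appended if $d=1$. To verify this, condition on $\bar x^\circ$ and regard $\bar U$ as the truncation of $U$. Given $\eta$, adding $2^{-\ell}\eta$ to $B^{\T}x^\circ$ amounts to translating $U$ by $O(4^b2^{-\ell})$. Given $U$, replacing $U$ by $\bar U$ then amounts to translating $\eta$ by $O(2^{-\ell})$.

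Put $\theta=1/(n|\Psi_d|)$. Given $\mathcal Z$, let $t_B$ be the lower $\theta$-quantile of
$$
F\big((H_B(\bar z_i,\zeta_i))_{i\le n}\big)
$$
for independent uniform $\zeta_i$. This variable is strictly below $t_B$ with conditional probability at most $\theta$. It is at most $t_B$ with conditional probability at least $\theta$.

\emph{Step 3: the observed inputs do not beat the quantile.} By Lemma \ref{Lem: sampler}(ii), we can couple each $X_i$ with a draw $X_i^\circ$ of the sampler, conditionally on $\mathcal Z$ and independently over $i$, so that $\mathbb P(X_i\ne X_i^\circ)\le C\delta$. With high probability at most $bn\delta$ pairs differ. Let $F_B^\circ$ be $F_B$ computed from the $X_i^\circ$. The coupling does not depend on $B$, so $F_B\ge F_B^\circ-Cb^3\delta$ for all $B$ at once. By Step 2,
$$
\mathbb P(F_B^\circ<t_B\text{ for some }B\in\Psi_d)\le|\Psi_d|\big(\theta+Cn4^b2^{-\ell}\big)\to0,
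$$
because $\log|\Psi_d|=O(b)$ and $\ell=b^2$. Hence, with high probability,
\begin{equation}
t_B\le F_B+Cb^3\delta\qquad\text{for all }B\in\Psi_d .
\label{Eq: quantile}
\end{equation}

\emph{Step 4: a network with first layer $B_*$ reaches the quantile.} Now take $\zeta=\{4^bu_{B_*}\}$, and let $\zeta_i$ be its value at the $i$th observation. Translate $x$ by $4^{-b}B_*(B_*^{\T}B_*)^{-1}$ times an independent uniform vector on $[0,1)^d$. This makes $\zeta$ exactly uniform and independent of the original $x$. By (D1) and (D2), the law of $(\bar z,y,\zeta)$ is therefore negligibly far from the law under which $\zeta$ is uniform and independent of $(\bar z,y)$. We may compute probabilities of events involving $(\mathcal Z,\zeta_1,\ldots,\zeta_n)$ under the latter law.

Apply Lemma \ref{Lem: mixing} conditionally on $\mathcal Z$, with $J=n^2|\Psi_d|^2$, and take a union bound over $B$. Except with probability $4|\Psi_d|/(J\theta)=4/n$, every $B\in\Psi_d$ admits a $\gamma\in\Gamma$ such that
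\begin{equation}
F\big((H_B(\bar z_i,\{\gamma\zeta_i\}))_{i\le n}\big)\le t_B .
\label{Eq: hit}
\end{equation}

For each $B$ and $\gamma$, the map $u_{B_*}\mapsto H_B(\bar z,\{\gamma\zeta\})$ is computed on the sample by a network with $b^C\delta/\lambda$ weights, as follows. Applying (N2) to the coordinates of $(u_{B_*}+2)/4$ produces $\zeta$ and the digits of $\lfloor2^bB_*^{\T}x\rfloor$. By (D2), the latter equals $\bar z$ at all observations with high probability. Multiplication by $\gamma$ takes $O(b)$ weights. After division by a power of two of size $2^{O(b)}$, a second use of (N2) removes the integer parts of $\gamma\zeta$ and produces the $K$ digits and $\eta$. The rest consists of the circuits above and linear operations with at most $b^C$ digits.

Each number to which (N2) is applied has density at most $2^{Cb}$. The exceptional events do not depend on $B$. Their union over all observations and all $\gamma$ has probability at most $n|\Gamma|b^C2^{Cb-\ell}\to0$.

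Let $(g,a)$ attain the minimum in \eqref{Eq: hit}, and let $(u',w')$ be the outputs of the network just described. Then $Tg(u')+aw'$ is a network with input $u_{B_*}$ and at most $|g|+b^C\delta/\lambda$ weights. Truncating its output does not increase the loss when all $|Y_i|\le b$. Therefore
$$
V(B_*)\le t_B+b^C\delta\qquad\text{for all }B\in\Psi_d .
$$
Together with \eqref{Eq: quantile}, this proves \eqref{Eq: simulate}. By \eqref{Eq: gain}, $\min(\kappa^2,1)\le b^C\delta$. Since $b^C\delta\to0$, the lemma follows.
\end{proof}

We return to the original law of $(x,y)$.

\begin{lemma}
With high probability, for all $B\in\Psi_d$ and $j=1,\ldots,d$,
$$
\big\|\E_n[\hat f_B\,(I-\pi_B)\psi_j]\big\|_2\le b^C\bigg(n^{-1/2}+\Delta(B)^\alpha\sqrt{\frac{|\hat g_B|+1}{n}}\bigg).
$$
\label{Lem: fit}
\end{lemma}

\begin{proof}
Fix $B$, let $\chi$ be a coordinate of $(I-\pi_B)\psi_j$, and put $e=\E(\chi|u_B,y)$. Both variables are bounded by a constant, and \eqref{Eq: test} gives $\E(e|u_B)=\E(\chi|u_B)=0$.

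The fitted values of $\hat f_B$ are determined by the sample values of $(u_B,y)$. Conditionally on those values, Hoeffding's inequality applies to $\E_n[\hat f_B(\chi-e)]$. After a union bound over $B$, with high probability
\begin{equation}
|\E_n[\hat f_B(\chi-e)]|\le Cb^{3/2}n^{-1/2}.
\label{Eq: hoeffding}
\end{equation}

Next we bound $\|e\|$. Let $P$ be the law of $(x,y)$. Let $Q$ have the same marginal for $x$, with $y$ drawn from $P_z$ at $z=B_0^{\T}\pi_Bx$. By Assumption \ref{Asm: noise},
$$
h^2:=\int(\sqrt{dP}-\sqrt{dQ})^2\le C\Delta(B)^{2\alpha}.
$$
Under $Q$, the variables $y$ and $x$ are independent given $B^{\T}x$, so $\int\chi e\,dQ=0$. Also,
$$
dP-dQ=2\sqrt{dP}(\sqrt{dP}-\sqrt{dQ})-(\sqrt{dP}-\sqrt{dQ})^2 .
$$
It follows that
$$
\|e\|^2=\int\chi e\,(dP-dQ)\le Ch\|e\|+Ch^2,
$$
and hence $\|e\|\le C\Delta(B)^\alpha$. By Bernstein's inequality, with high probability $n\E_ne^2\le C(n\Delta(B)^{2\alpha}+b)$ for all $B$.

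For a fixed network $g$, the variable $Z=e\,Tg(u_B)$ has mean zero. The elementary inequality $\exp(t-t^2/2)\le1+t+t^2/2$ shows that $\E\exp\{aZ-a^2(Z^2+\E Z^2)/2\}\le1$ for all real $a$. As in \citet{bercu2008}, Markov's inequality then gives
$$
\mathbb P\Big(|n\E_nZ|\ge\sqrt{2tv},\ \ n\E_nZ^2+n\E Z^2\le v\Big)\le2\exp(-t).
$$
Take $v=Cb^2(n\Delta(B)^{2\alpha}+b)$. With high probability, the second condition then holds for all $(B,g)$. Take $t=Cb(|g|+1)$, and sum over all pairs with $|g|\le n$. With high probability, all of them satisfy
$$
|\E_n[e\,Tg(u_B)]|\le Cb^{3/2}\sqrt{\frac{|g|+1}{n}}\Big(\Delta(B)^\alpha+\sqrt{b/n}\Big).
$$
Set $g=\hat g_B$ and add \eqref{Eq: hoeffding}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: rate}]
With high probability, $\hat B\in\Psi_d$ and, by Chebyshev's inequality, $\|\E_n(y\psi_j)-G_j\|_2\le bn^{-1/2}$ for all $j$. Write $y=(y-\hat f)+\hat f$ and multiply by $I-\pi_{\hat B}$. Since $\delta\ge1/n$, Lemmas \ref{Lem: test}, \ref{Lem: residual} and \ref{Lem: fit} give
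$$
\Delta(\hat B)\le b^C\bigg(\sqrt\delta+\Delta(\hat B)^\alpha\sqrt{\frac{|\hat g|+1}{n}}\bigg).
$$
By \eqref{Eq: risk} and $1/n\le\lambda^\beta$,
$$
\frac{|\hat g|+1}{n}\le b^C\lambda^{\beta-d/(2\alpha+d)} .
$$
If $\alpha=1$, the exponent of $\lambda$ equals $2/(2+d)>0$. The second term in the bound for $\Delta(\hat B)$ is then at most $\Delta(\hat B)/2$ for large $n$. If $\alpha<1$, the exponent is at least $1-\alpha$, so
$$
\Delta(\hat B)\le b^C\big(\sqrt\delta+\Delta(\hat B)^\alpha\lambda^{(1-\alpha)/2}\big).
$$
Because $\lambda\le\delta$, both cases yield $\Delta(\hat B)\le b^C\sqrt\delta$. The theorem follows from \eqref{Eq: metric} and the definitions of $\delta$ and $\lambda$.
\end{proof}

\section{Discussion}

A rank-regularized network can locate the central mean subspace much more accurately than it predicts. Semiparametric methods achieve such a separation by estimating features of the conditional law of $x$ given $B_0^{\T}x$. Here that law appears only in the proof: it is enough that the network class could simulate it cheaply.

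The result has limits. Like the theorem of \citet{xu2025}, it concerns a global minimizer and makes no claim about a training algorithm. It is proved for sparse, finite-precision networks of penalized size, with one dummy input when $d=1$. We have not proved the same rate for their class of fixed width and prescribed depth. Assumptions \ref{Asm: design} and \ref{Asm: noise} are additional to theirs, and are used only for the faster rate. The power of the logarithm has not been optimized, and we do not claim that the exponent is optimal when $\beta>1$ or when $\rho$ has finite smoothness. Whether least squares reaches the parametric rate for all H\"older links remains open.

\end{document}
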